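\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\bf #1:} }{\hfill$\square$\par\smallskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{\intercal}

\begin{document}

\title{Zero-Norm Distance to Controllability: Polynomial Inapproximability, Bounds, and an Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-norm distance to controllability (ZNDC) of a linear system with $n$ states is the least number of entries of its state and input matrices that must be changed to obtain a controllable system. Zhang, Xia, Zhan, and Sun proved that computing it is NP-hard and proposed heuristics without approximation guarantees. We prove that, for every fixed $\varepsilon>0$, the ZNDC is NP-hard to approximate within a factor $n^{1/110-\varepsilon}$. This holds for single-input systems whose rank deficiency is one at every uncontrollable eigenvalue. It remains true if only the state matrix, or only its diagonal, may be changed. For the problem in which every entry may be changed, we then show that two covering numbers determine the ZNDC within a factor $O(n^{1/4}\log^{1/2}n)$. For rational data, this leads to a randomized polynomial-time algorithm with expected approximation ratio $O(n^{1/4}\log^{3/2}n)$.
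\end{abstract}

\begin{IEEEkeywords}
Network controllability, sparse perturbations, hardness of approximation, approximation algorithms
\end{IEEEkeywords}

\section{Introduction}

Making a large network controllable with few modifications is a basic design task; see \cite{survey} for a survey of sparsity problems in control. Its best understood form is the minimal controllability problem (MCP), in which the state matrix is fixed and as few states as possible are to be actuated. Olshevsky \cite{Ols} showed that a greedy algorithm approximates the MCP within $O(\log n)$ and that this order is optimal unless ${\rm P}={\rm NP}$. For structured systems, whose nonzero entries are independent parameters, the cheapest set of links giving structural controllability can be approximated within a factor $2$ \cite{ZZ}. Stronger hardness, by a factor $2^{\log^{1-\delta}n}$ under a quasi-polynomial complexity assumption, is known for the different task of enabling one prescribed state transfer \cite{JOPT}.

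Zhang, Xia, Zhan, and Sun \cite{ZXZS} studied the case of a numerically given pair $(A,B)$ in which any entry may be changed. They called the least number of changes that yields controllability the zero-norm distance to controllability (ZNDC), denoted by $r_c$. Their main complexity theorem states that computing $r_c$ is NP-hard. They also showed that $r_c$ lies between the number of dedicated inputs needed for controllability and $n-\rank B$, and they gave two heuristics. Their reduction from the MCP preserves the optimal value, so the logarithmic hardness of \cite{Ols} carries over. To our knowledge, neither a stronger hardness result nor a sublinear approximation ratio has been proved. In particular, it has been open whether the ZNDC can be approximated as well as the MCP.

This paper shows that it cannot, unless ${\rm P}={\rm NP}$. Our contributions are as follows.
\begin{itemize}
\item Complexity: For every fixed $\varepsilon>0$, approximating $r_c$ within $n^{1/110-\varepsilon}$ is NP-hard, even with one input and rank deficiency one at each uncontrollable eigenvalue (Theorem~\ref{thm:hard}).
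\item Bounds: We complement the lower bound of \cite{ZXZS} with a bound on the number of perturbed columns. The first bound alone can be too small by a factor linear in $n$. The larger of the two is always within $O(n^{1/4}\log^{1/2}n)$ of $r_c$ (Theorem~\ref{thm:bounds}).
\item Algorithm: For rational data, a feasible perturbation pattern of expected size $O(n^{1/4}\log^{3/2}n)\,r_c$ can be found in randomized polynomial time (Theorem~\ref{thm:alg}).
\end{itemize}
The bounds and the algorithm assume that every entry may be perturbed. The hardness result holds both in that setting and when perturbations are confined to $A$ or to its diagonal.

The main difficulty in the hardness proof is that a solution may perturb the auxiliary states of the reduction and use them as shortcuts. We construct a system in which a small set of perturbations can profit from these states at only a few eigenvalues. The construction borrows the antiresonance principle of the dynamic vibration absorber \cite{DenHartog}, the polynomial designs of \cite{NW}, and Heymann's lemma \cite{Heymann,Hautus}. The gap itself comes from polynomial fingerprints and pairwise independent hashing \cite{CW}. Its analysis uses the Johnson bound argument from list decoding \cite{Gur} and tracks short lists of prefixes, in the spirit of \cite{GL}. The PCP theorem is not used. Direct algebraic gap reductions have recently been given for the closest vector problem as well; see \cite{Gao}.

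Section~\ref{sec:form} formulates the problem and Section~\ref{sec:crit} gives a feasibility criterion. Sections~\ref{sec:hard}, \ref{sec:bounds}, and \ref{sec:alg} treat complexity, bounds, and the algorithm. Section~\ref{sec:concl} concludes.

Notations: We write $[n]=\{1,\dots,n\}$. The submatrix of $H$ with rows $R$ and columns $C$ is $H(R,C)$. A colon stands for all indices, and $R^c$ is the complement of $R$. The $j$th unit vector is $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and $\F_q$ is the field with $q$ elements. Constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:form}

Consider $\dot x=Ax+Bu$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $n\ge2$, and $m\ge1$. A \emph{pattern} is a set $P\subseteq[n]\times[n+m]$. It is \emph{feasible} if $(A+\Delta A,B+\Delta B)$ is controllable for some real $\Delta=[\Delta A,\Delta B]$ supported on $P$. The ZNDC is
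\[
r_c=\min\{|P|:\ P\text{ is feasible}\}.
\]
For $\lambda\in\mathbb C$, put
\[
H_\lambda=[A-\lambda I,\ B],\qquad d_\lambda=n-\rank H_\lambda,\qquad \Lambda=\{\lambda:d_\lambda>0\}.
\]
By the Popov--Belevitch--Hautus (PBH) test, $(A,B)$ is controllable exactly when $\Lambda=\emptyset$. We assume $\Lambda\ne\emptyset$. Since $d_\lambda$ is at most the multiplicity of $\lambda$ as an eigenvalue of $A$, we have $\sum_\lambda d_\lambda\le n$. In all statements about computation, the entries of $A$ and $B$ are rational numbers written in binary.

\section{A Criterion for Feasibility}\label{sec:crit}

Given $P$, let $\Delta(\theta)$ have an indeterminate $\theta_{ij}$ at each $(i,j)\in P$ and zeros elsewhere. Write $[A(\theta),B(\theta)]=[A,B]+\Delta(\theta)$. The following sufficient condition is a variant of the criterion of Corfmat and Morse \cite{CM}; see also \cite[Theorem~1]{ZXZS}. We give a direct proof.

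\begin{lemma}\label{lem:crit}
A pattern $P$ is feasible if

(a) $H_\lambda+\Delta(\theta)$ has generic rank $n$ for every $\lambda\in\Lambda$;

(b) $\mathbf e_j^\T(sI-A)^{-1}B(\theta)$ is not identically zero whenever $(i,j)\in P$ and $j\le n$.
\end{lemma}

\begin{pf}
Let $h\in\mathbb C[s,\theta]$ be an irreducible factor of $\det(sI-A(\theta))$, taken monic in $s$. We show that the PBH test holds at all roots of $h(\cdot,\theta)$ when $\theta$ avoids the zeros of some nonzero polynomial. This suffices, since finitely many nonzero polynomials have a common real nonzero point.

If $h$ does not depend on $\theta$, then $h=s-\lambda$. The claim follows from (a) if $\lambda\in\Lambda$, and from the value $\theta=0$ otherwise.

Suppose that $h$ depends on $\theta_{ij}$, so that $j\le n$. Consider $\mathbf e_j^\T\adj(sI-A(\theta))B(\theta)$. By (b), this row vector has a nonzero entry $\psi$. The polynomial $\psi$ does not depend on $\theta_{ij}$, because row $j$ of the adjugate consists of cofactors that omit column $j$. Hence $h$ does not divide $\psi$, and their resultant in $s$ is a nonzero polynomial in $\theta$. Where the resultant is nonzero, $\psi(\mu,\theta)\ne0$ at every root $\mu$ of $h(\cdot,\theta)$. The adjugate of $\mu I-A(\theta)$ is then nonzero, so the left kernel of this matrix is one-dimensional. It is spanned by row $j$ of the adjugate, and that row does not annihilate $B(\theta)$.
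\end{pf}

\begin{corollary}\label{cor:crit}
Let $P$ satisfy (a), and let $R$ be the set of its rows. Then $P\cup(R\times\{n+1\})$ is feasible.
\end{corollary}

\begin{pf}
By (a), the pair $(A,[B,I(:,R)])$ is controllable. So no row of $(sI-A)^{-1}[B,I(:,R)]$ vanishes identically. This gives (b) for the enlarged pattern.
\end{pf}

\section{Computational Complexity}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1/110$. Given an integer $K$ and a rational single-input pair $(A,B)$ with $d_\lambda=1$ for all $\lambda\in\Lambda$, it is NP-hard to distinguish between the following cases:

(a) some feasible pattern consists of at most $K$ diagonal entries of $A$;

(b) $r_c>n^{1/110-\varepsilon}K$.
\end{theorem}

We first create a gap for a problem on graphs, and then realize that problem by a linear system.

\subsection{A gap for path tests}

\begin{definition}
A \emph{test} on the set $[M]$ of \emph{terminals} is a digraph $\mathcal G$ whose vertices are some of the terminals, together with two sets $S,T$ of its vertices. A set $P\subseteq[M]^2$ \emph{passes} the test if it contains pairs $(e'_1,e_1),\dots,(e'_l,e_l)$, $l\ge1$, such that $e_1\in S$, $e'_l\in T$, and $e'_a\to e_{a+1}$ is an arc of $\mathcal G$ for each $a<l$.
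\end{definition}

In particular, $\{(e,e):e\in X\}$ passes exactly when $\mathcal G$ has a path from $S$ to $T$ with all vertices in $X$.

We reduce from Exact Cover, which asks whether some members of a given family of sets partition the ground set. This problem is NP-complete \cite{Karp}. Let $N$ be the number of sets. By adding empty sets, we may assume that $N$ exceeds any given constant and is at least the size of the ground set.

\begin{lemma}\label{lem:gap}
Given an Exact Cover instance and an integer $g\ge1$, one can construct an integer $K$ and a list of tests on $M$ terminals, in time polynomial in $N$ and $g$, such that the following hold with $k=gK$.

(i) $k=O(g^{11}N^{20})$, and both $M$ and the number of tests are at most $k^2$.

(ii) If an exact cover exists, some set of $K$ diagonal pairs passes all tests.

(iii) If no exact cover exists, every $P\subseteq[M]^2$ with $|P|\le k$ fails at least half of the tests.
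\end{lemma}

\begin{pf}
Put $\Gamma=2gN$ and $\delta=1/(96N\Gamma)$. Let $Q$ and then $q$ be the smallest primes with
\[
Q\ge 2\Gamma N/\delta^2,\qquad q\ge16gNQ^2 .
\]
Thus $Q=O(g^3N^6)$ and $q=O(g^7N^{13})$. Let $K=2NQq$.

Encode the $i$th set by the polynomial $f_i$ over $\F_Q$, of degree less than $N$, whose coefficient vector is its indicator vector. Encode the ground set by $f_*$ in the same way. Since $Q>N$, a subfamily is an exact cover if and only if its polynomials sum to $f_*$.

The terminals are the tuples in $[N]\times[2]\times\F_Q\times\F_Q\times\F_q$. There is one test for each $\mathbf x=(x_1,x_2)\in\F_Q^2$ and each $a,b\in\F_q$ with $b\ne0$. Write $f(\mathbf x)=(f(x_1),f(x_2))$. First form a digraph on the \emph{nodes} $(i,j,\mathbf r)\in[N]\times[2]\times\F_Q^2$. Its arcs are $(i,1,\mathbf r)\to(i,2,\mathbf r)$ for $i\le N$, and
\[
(i,2,\mathbf r)\to(i+1,1,\mathbf r),\qquad (i,2,\mathbf r)\to(i+1,1,\mathbf r+f_{i+1}(\mathbf x))\qquad(i<N).
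\]
Let $S=\{(1,1,\mathbf 0),(1,1,f_1(\mathbf x))\}$ and $T=\{(N,2,f_*(\mathbf x))\}$. Fix an injection $\iota$ from the set of $2NQ^2$ nodes into $\F_q$. The test is the image of this digraph, and of $S$ and $T$, under the injective map
\begin{equation}\label{eq:embed}
\nu=(i,j,\mathbf r)\ \longmapsto\ (i,j,x_j,r_j,\,a+b\,\iota(\nu)).
\end{equation}
There are $2NQ^2q$ terminals and $Q^2q(q-1)$ tests, which proves (i).

For (ii), let $s_i$ be the sum of those $f_l$ with $l\le i$ that belong to an exact cover. Select the $K$ terminals $(i,j,x,s_i(x),c)$, where $i,j,x,c$ are arbitrary. In each test, they include the image of the path through the nodes $(i,j,s_i(\mathbf x))$.

For (iii), fix $P$ and draw a test uniformly at random. For two distinct nodes, the pair of last coordinates in \eqref{eq:embed} is independent of $\mathbf x$. It takes any given value with probability at most $1/(q(q-1))\le2/q^2$. We bound three events.

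Let $\mathcal E_1$ be the event that both terminals of some off-diagonal pair of $P$ are vertices of the test. Fix such a pair. Its first terminal prescribes one coordinate of $\mathbf x$, and each of its terminals has only $Q$ possible preimages under \eqref{eq:embed}. Therefore
\[
\Pr(\mathcal E_1)\le k\cdot\frac1Q\cdot Q^2\cdot\frac2{q^2}=\frac{4gNQ^2}{q}\le\frac14 .
\]

Let $X=\{e:(e,e)\in P\}$ and, for $x,r\in\F_Q$, let
\[
\omega(x,r)=\max_{i,j}\ \frac1q\,\bigl|\{c:(i,j,x,r,c)\in X\}\bigr| .
\]
Then $0\le\omega\le1$. With $x$ uniform in $\F_Q$, we also have $\Ex_x\sum_r\omega(x,r)\le k/(Qq)=\Gamma$. Call a polynomial $s$ of degree less than $N$ \emph{heavy} if $\Ex_x\,\omega(x,s(x))\ge\delta$. Let $L$ be the number of heavy polynomials, and let $\mu(x,r)$ count those with $s(x)=r$. Put $\Phi=\Ex_x\sum_r\omega\mu$, so that $\Phi\ge\delta L$. Two distinct polynomials agree at fewer than $N$ points, so $\Ex_x\sum_r\mu(\mu-1)\le L^2N/Q$. The Cauchy--Schwarz inequality gives
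\[
\Phi^2\le\Gamma\,\Ex_x\sum_r\omega\mu^2\le\Gamma\Bigl(\Phi+\frac{L^2N}{Q}\Bigr)\le\Gamma\Phi+\frac{\Phi^2}{2}.
\]
Hence $\Phi\le2\Gamma$ and $L\le2\Gamma/\delta$.

Consider the pairs $(i,s)$ in which $s$ is not heavy but equals $s'$ or $s'+f_i$, with $s'$ heavy or zero. There are at most $2N(L+1)\le6N\Gamma/\delta$ of them. Let $\mathcal E_2$ be the event that, for one such pair, the images of $(i,1,s(\mathbf x))$ and $(i,2,s(\mathbf x))$ both lie in $X$. For a fixed pair and fixed $\mathbf x$, this has probability at most $2\,\omega(x_1,s(x_1))\,\omega(x_2,s(x_2))$. Since $x_1$ and $x_2$ are independent,
\[
\Pr(\mathcal E_2)\le\frac{6N\Gamma}{\delta}\cdot2\delta^2=\frac18 .
\]
Let $\mathcal E_3$ be the event that $s(x_1)=f_*(x_1)$ for some heavy $s\ne f_*$. Then $\Pr(\mathcal E_3)\le LN/Q\le\delta\le1/8$.

Suppose that $P$ passes the test and $\mathcal E_1$ does not occur. Then the test has a path from $S$ to $T$ inside $X$. Its nodes have the form $(i,j,s_i(\mathbf x))$, where $s_0=0$, $s_i\in\{s_{i-1},s_{i-1}+f_i\}$, and $s_N(\mathbf x)=f_*(\mathbf x)$. As there is no exact cover, $s_N\ne f_*$. If $s_1,\dots,s_N$ are all heavy, then $\mathcal E_3$ occurs. Otherwise the first one that is not heavy shows that $\mathcal E_2$ occurs. So $P$ passes with probability at most $1/2$.
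\end{pf}

\subsection{Realization by a single-input system}

We now represent each test by one uncontrollable eigenvalue.

\begin{lemma}\label{lem:real}
Let $p\ge3$ be a prime, and let $p$ tests on $M<p$ terminals be given. In time polynomial in $p$, one can construct a rational single-input pair $(A,B)$ with $M\le n\le3p^5$ and the following properties.

(i) $\Lambda=[p]$, and $d_t=1$ for each $t\in[p]$.

(ii) Every $P\subseteq[M]^2$ that passes all tests is feasible.

(iii) If $P\subseteq[n]\times[n+1]$ is feasible and $|P|\le k$, then $P\cap[M]^2$ fails at most $17k^2$ tests.
\end{lemma}

The construction has three kinds of states. \emph{Ports} include the terminals. \emph{Centers} of type $t$ give the ports a prescribed response at the eigenvalue $t$. \emph{Resonators} force all other centers to zero at $t$. A resonator responds to an excitation of its own row at almost every $t$, so it could serve as a relay in almost every test. To prevent this, a change of basis spreads it over $p$ coordinates, on which the response is a cyclic shift that varies with $t$.

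\begin{pf}
\emph{Step 1: States.} Put $\ell=p(p-1)+1$. For each $t\in[p]$, there are $\ell$ centers of \emph{type} $t$. They form a vector
\[
y^t=\bigl((y^t_a)_{a\in\F_p},\ \alpha^t\bigr),
\]
where each $y^t_a$ has $p-1$ entries and $\alpha^t$ is a scalar. There are also $p\ell+1$ centers of type $0$. They form $y^0=(y^{0,1},\dots,y^{0,p},y^0_*)$, where each $y^{0,t}$ has $\ell$ entries and $y^0_*$ is a scalar.

Every center is the \emph{parent} of one resonator of each \emph{frequency} $s\in[p]$ different from its type. The frequency-$s$ resonators of the centers $y^t$ form a vector $\zeta^{t,s}$. For each $s\in[p]$, there is one further resonator $w_s$ of frequency $s$, whose parent is the input $u$.

Each resonator forms a \emph{group} together with $p-1$ ports of its own. One more group, numbered $0$, consists of $p-1$ ports and no resonator. Its first $M$ ports are the terminals, and they are the first $M$ states. The vector of all ports is $v$, and its part in group $\gamma$ is $v_\gamma$.

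There are at most $2p^3$ centers and at most $2p^4+p+1\le p^5$ groups. Thus $n\le 2p^3+p(2p^4+p+1)\le3p^5$. Assign to the groups distinct polynomials $h_\gamma$ over $\F_p$ of degree at most $4$. We evaluate them at $t\in[p]$ modulo $p$.

\emph{Step 2: Dynamics.} Let $\Pi$ be the $p\times p$ cyclic shift, and let $Z=[\mathbf 1,\mathbf e_1-\mathbf e_p,\dots,\mathbf e_{p-1}-\mathbf e_p]$. The shift fixes $\mathbf 1$ and preserves the subspace of vectors with zero sum. Hence $Z^{-1}\Pi Z=\diag(1,\Pi_0)$ for a rational matrix $\Pi_0$.

We define square matrices $W_{\gamma,t}$ of order $p-1$. If the resonator of $\gamma\ne0$ has frequency $s$, put
\[
W_{\gamma,t}=(s-t)^{-1}\Pi_0^{\,t}\quad(t\ne s),\qquad W_{\gamma,s}=0 .
\]
Let $W_{0,t}$ have entry $1$ at $(e,e')$ if $e'\to e$ is an arc of test $t$, and $0$ elsewhere. Let $\sigma_t,\tau_t\in\{0,1\}^{p-1}$ be the indicator vectors of the sets $S,T$ of that test.

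Let $D$ be a diagonal matrix on the ports with entries $-1,-2,-3,\dots$. Put $G_t=(D-tI)^{-1}$, with diagonal blocks $G_{\gamma,t}$. Define a linear map $U_t$ from the centers of type $t$ to the ports, and a map $V_t$ in the opposite direction, by
\begin{align*}
(U_ty^t)_\gamma&=(W_{\gamma,t}-G_{\gamma,t})\,y^t_{h_\gamma(t)}+\begin{cases}\alpha^t\sigma_t,&\gamma=0,\\0,&\gamma\ne0,\end{cases}\\
V_tb&=\Bigl(\bigl(\textstyle\sum_{\gamma:\,h_\gamma(t)=a}b_\gamma\bigr)_{a\in\F_p},\ \tau_t^\T b_0\Bigr).
\end{align*}
Let $E=\diag(1,\dots,1,0)$ have order $\ell$, and let $c_t=t+\sum_{s\in[p]\setminus\{t\}}(s-t)^{-1}$. With $s$ ranging over $[p]$, the dynamics are
\begin{align}
\dot v&=Dv-\sum_{t\in[p]}(D-tI)U_ty^t+y^0_*\mathbf 1,\label{eq:v}\\
\dot y^t&=V_t(D-tI)(v-U_ty^t)-Ey^t+c_ty^t+\sum_{s\ne t}\zeta^{t,s}+y^{0,t}&&(t\in[p]),\label{eq:y}\\
\dot y^0&=\sum_{s}\zeta^{0,s}+\eta,\label{eq:gate}\\
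\dot\zeta^{t,s}&=s\,\zeta^{t,s}+y^t&&(0\le t\le p,\ s\ne t),\label{eq:zeta}\\
\dot w_s&=s\,w_s+u .\label{eq:w}
\end{align}
Here $\eta$ is an auxiliary vector input, which we eliminate next.

\emph{Step 3: One input.} Let $(A_1,B_1)$ be the system \eqref{eq:v}--\eqref{eq:zeta}, with state $z$ and input $\eta$. We claim that it passes the PBH test at every $\mu\notin[p]$. Let $\pi$ be a left null vector of $[A_1-\mu I,B_1]$.
\begin{itemize}
\item The columns of $B_1$ show that $\pi$ vanishes on $y^0$.
\item The column of a resonator shows that $\pi$ vanishes on it whenever $\pi$ vanishes on its parent.
\item The columns of $y^{0,t}$ then show that $\pi$ vanishes on $y^t$. So $\pi$ is supported on the ports.
\item The columns of $v$ and $y^0_*$ give $\pi_v^\T(D-\mu I)=0$ and $\pi_v^\T\mathbf 1=0$.
\end{itemize}
Since $D$ has distinct entries, $\pi=0$, as claimed.

Let $\mathcal C$ be the controllable subspace of $(A_1,B_1)$. By Heymann's lemma \cite{Heymann}, there is an $F$ such that $(A_1+B_1F,B_1\mathbf e_1)$ also has controllable subspace $\mathcal C$. The construction of \cite{Hautus} finds a rational $F$ in polynomial time. Namely, start from $z_1=B_1\mathbf e_1$ and put $z_{i+1}=A_1z_i+B_1\eta_i$. Take each $\eta_i$ to be zero or a unit vector that keeps the sequence linearly independent, for as long as this is possible. Then choose $F$ with $Fz_i=\eta_i$.

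For a scalar $\nu$, the controllable subspace of $(A_1+\nu B_1F,B_1\mathbf e_1)$ is contained in $\mathcal C$. It equals $\mathcal C$ for $\nu=1$, and hence outside the zeros of a nonzero polynomial of degree at most $n^2$. For $t\in[p]$, let $J_t(\nu)$ be the square submatrix of $A_1+\nu B_1F$ whose rows are the centers of type different from $t$, and whose columns are their resonators of frequency $t$. Since $J_t(0)=I$, this matrix is singular for at most $n$ values of $\nu$. By trial we find $\nu\in[n^2+pn+1]$ that avoids all these exceptions. We set
\[
\eta=\nu Fz+\mathbf e_1u .
\]
Now \eqref{eq:v}--\eqref{eq:w} is a single-input system.

This system also passes the PBH test at every $\mu\notin[p]$. Indeed, a left null vector vanishes on each $w_s$, by the column of $w_s$. Its remaining part annihilates $\mathcal C$, and hence $B_1$. That part is therefore a left null vector of $[A_1-\mu I,B_1]$, and so it is zero. Moreover, $\mathcal C$ contains the column of $A_1$ indexed by $y^0_*$, which equals $1$ on every port. Thus
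\begin{equation}\label{eq:reach}
\text{the transfer function from $u$ to each terminal is nonzero.}
\end{equation}

Finally, in each group $\gamma\ne0$, list the resonator before the ports and multiply this coordinate vector by $Z$. The pair $(A,B)$ is the system in these new coordinates. Group $0$ and the centers are unchanged. All of this takes polynomial time.

\emph{Step 4: Clean eigenvalues.} Fix a pattern $P$ with $|P|\le k$, row set $R$, and column set $C$. Call a center \emph{touched} if it lies in $R\cup C$. Call a group touched if it meets $R\cup C$ or is group $0$. Call $t\in[p]$ \emph{clean} if

(c1) no touched center has type $t$, and the resonator of a touched group never has frequency $t$ or a parent of type $t$;

(c2) the values $h_\gamma(t)$ of the touched groups are distinct;

(c3) whenever $i\in R$ and $j\in C$ lie in the same group $\gamma\ne0$, the corresponding entry $(\Pi^t)_{ji}$ is zero.

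Condition (c1) excludes at most $4k$ values of $t$. Condition (c2) excludes at most $4\binom{2k+1}2$ values. Condition (c3) excludes one value for each pair $(i,j)$, hence at most $k^2$. So at most $9k^2+8k\le17k^2$ values are not clean.

\emph{Claim.} Let $t$ be clean, let $\beta$ be supported on $R$, and let $\beta_0$ be its part in group $0$. The equation $H_t\xi=\beta$ is solvable if and only if $\tau_t^\T\beta_0=0$. In that case it has exactly one solution for each choice of the coordinates $\alpha^t$ and $w_t$. Every solution vanishes at all indices of $C$ outside group $0$, and its part in group $0$ is
\begin{equation}\label{eq:resp}
\xi_0=W_{0,t}\beta_0+\alpha^t\sigma_t .
\end{equation}

To prove the claim, return to the coordinates of \eqref{eq:v}--\eqref{eq:w}, and let $b$ be the port part of the right-hand side. The right-hand side vanishes on untouched groups and untouched centers. By (c1), it therefore vanishes on all resonators of frequency $t$, on $y^t$, and on the resonators of $y^t$. We solve the rows in turn.
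\begin{itemize}
\item The rows of the resonators of frequency $t$ say that $u=0$ and that all centers of type different from $t$ are zero.
\item The row of a resonator of frequency $s\ne t$ determines its value. This is its right-hand side minus the value of its parent, divided by $s-t$. In particular, $\zeta^{t,s}=-y^t/(s-t)$.
\item The port rows say that $(D-tI)(v-U_ty^t)=b$, that is, $v=G_tb+U_ty^t$.
\item By the choice of $c_t$, the rows of $y^t$ reduce to $V_tb=Ey^t$. They require $\tau_t^\T b_0=0$, determine each $y_a^t$, and leave $\alpha^t$ free.
\item The rows of the other centers determine their resonators of frequency $t$ uniquely, because $J_t(\nu)$ is invertible. These resonators occur in no other row, and $w_t$ occurs in no row.
\end{itemize}
This proves the statements on existence and uniqueness.

Let $\gamma$ be touched. By (c2), $y^t_{h_\gamma(t)}=b_\gamma$. For $\gamma=0$, the port equation now gives \eqref{eq:resp}. For $\gamma\ne0$, it gives $v_\gamma=W_{\gamma,t}b_\gamma$. By (c1), the resonator of $\gamma$ has some frequency $s\ne t$, and its parent has value zero. In the new coordinates we obtain
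\[
\xi_\gamma=(s-t)^{-1}Z\diag(1,\Pi_0^{\,t})Z^{-1}\beta_\gamma=(s-t)^{-1}\Pi^t\beta_\gamma .
\]
By (c3), this vector vanishes on $C$. The input and the touched centers are zero too. The claim is proved.

\emph{Step 5: The rank at a clean eigenvalue.} For $P=\emptyset$, every $t$ is clean, and the claim gives $\dim\ker H_t=2$. Since $H_t$ has $n+1$ columns, $d_t=1$. With Step 3, this proves (i).

Now let $P$ be arbitrary, let $t$ be clean, and let $\Delta$ be supported on $P$. Let $\Delta'$ consist of the columns of $\Delta$ in group $0$, and let $\Delta_0$ consist of the rows of $\Delta'$ in group $0$. If $(H_t+\Delta)\xi=0$, the claim applies with $\beta=-\Delta\xi$ and shows that $\Delta\xi=\Delta'\xi_0$. Hence
\begin{equation}\label{eq:ker}
(I+W_{0,t}\Delta_0)\xi_0=\alpha^t\sigma_t,\qquad\tau_t^\T\Delta_0\xi_0=0 .
\end{equation}
Conversely, let $(\xi_0,\alpha^t)$ satisfy \eqref{eq:ker} and let $w_t$ be arbitrary. The claim with $\beta=-\Delta'\xi_0$ extends these values to a unique vector in $\ker(H_t+\Delta)$.

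The matrix $H_t+\Delta$ has rank $n$ exactly when its kernel is one-dimensional. Since $w_t$ is free, this means that \eqref{eq:ker} has only the zero solution. For small $\Delta$, this is equivalent to
\begin{equation}\label{eq:series}
\tau_t^\T\Delta_0(I+W_{0,t}\Delta_0)^{-1}\sigma_t=\sum_{l\ge1}(-1)^{l-1}\tau_t^\T\Delta_0(W_{0,t}\Delta_0)^{l-1}\sigma_t\ne0 .
\end{equation}
Up to its sign, the $l$th term is the sum of the products $\Delta_{e'_1e_1}\cdots\Delta_{e'_le_l}$ over all sequences of $l$ pairs by which $P\cap[M]^2$ passes test $t$.

If $P\cap[M]^2$ fails test $t$, the series is zero for all small $\Delta$ supported on $P$. All maximal minors of $H_t+\Delta(\theta)$ then vanish identically, and $P$ is infeasible. So a feasible pattern passes every clean test, which proves (iii).

If $P\subseteq[M]^2$, only group $0$ is touched and every $t$ is clean. Suppose that $P$ passes all tests, and give its entries small negative values. All products then contribute to \eqref{eq:series} with the same sign, and at least one is present. So condition (a) of Lemma~\ref{lem:crit} holds. Condition (b) is \eqref{eq:reach}. This proves (ii).
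\end{pf}

\subsection{Completing the reduction}

\begin{pf}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:gap} with $g=N^a$, where $a$ is a fixed integer chosen below. Let $p_0\le k^2$ be the number of tests, and let $p$ be the smallest prime above $68k^2$. Repeat the tests cyclically to get a list of length $p$. Each occurs at least $\lfloor p/p_0\rfloor\ge p/(2p_0)$ times. Apply Lemma~\ref{lem:real} to this list.

If an exact cover exists, part (ii) of both lemmas gives a feasible pattern of $K$ diagonal entries of $A$. Suppose that none exists, and let $|P|\le k$. Then $P\cap[M]^2$ fails at least $p/4>17k^2$ of the $p$ tests, so $P$ is infeasible. Thus $r_c>k=gK$.

Finally, $n\le3p^5=O(k^{10})=O(g^{110+200/a})$. If $a$ is large enough in terms of $\varepsilon$, then $g\ge n^{1/110-\varepsilon}$ for all large $N$. The reduction is deterministic and takes time polynomial in $N$.
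\end{pf}

Case (a) of Theorem~\ref{thm:hard} uses only diagonal entries of $A$, while case (b) excludes all small patterns. We therefore obtain the following strengthening of \cite[Theorem~2 and Corollary~1]{ZXZS}.

\begin{corollary}
For every fixed $0<\varepsilon<1/110$, approximating the ZNDC of a single-input system within $n^{1/110-\varepsilon}$ is NP-hard. The same holds if only entries of $A$, or only diagonal entries of $A$, may be perturbed.
\end{corollary}

\section{Upper and Lower Bounds}\label{sec:bounds}

From here on, every entry of $[A,B]$ may be perturbed. We compare $r_c$ with the numbers of rows and of columns that a perturbation must use.

\begin{definition}
A set $R\subseteq[n]$ is a \emph{row cover} if $\rank H_\lambda(R^c,:)=n-|R|$ for all $\lambda\in\Lambda$. A set $C\subseteq[n+m]$ is a \emph{column cover} if $\rank H_\lambda(:,C^c)\ge n-|C|$ for all $\lambda\in\Lambda$. Their minimum sizes are $\kappa_r$ and $\kappa_c$, and $\kappa=\max\{\kappa_r,\kappa_c\}$.
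\end{definition}

Supersets of covers are covers, and $[n]$ is a cover of both kinds. A set $R$ is a row cover exactly when $(A,[B,I(:,R)])$ is controllable. So $\kappa_r$ is the lower bound of \cite[Theorem~3]{ZXZS}.

\begin{theorem}\label{thm:bounds}
For every uncontrollable pair $(A,B)$ with $n\ge2$,

(1) $\kappa\le r_c\le\kappa_r(\kappa_c+1)$;

(2) $r_c=O\bigl(\kappa\log n+(n\kappa^2\log^2n)^{1/3}\bigr)$.

\noindent Consequently, $r_c=O(n^{1/4}\log^{1/2}n)\,\kappa$.
\end{theorem}

Call $(R',C')$ an \emph{admissible pair of size $h$} for $\lambda$ if $|R'|=|C'|=h$ and deleting the rows $R'$ and columns $C'$ from $H_\lambda$ leaves a matrix of full row rank. Suppose that a pattern contains a perfect matching between such sets $R'$ and $C'$. Then $H_\lambda+\Delta(\theta)$ has generic rank $n$. To see this, take the minor formed by $C'$ and a column basis of the remaining matrix. The product of the matching variables has a nonzero coefficient in it. This is the standard rank argument for mixed matrices \cite{Murota}, also used in \cite[Lemma~2]{ZXZS}.

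Every admissible pair has size at least $d_\lambda$. One of size exactly $d_\lambda$ consists of the rows outside a largest nonsingular submatrix of $H_\lambda$ and any $d_\lambda$ columns outside it. We shall mostly want \emph{large} admissible pairs, because one sparse random pattern contains matchings for many large pairs at once.

\begin{lemma}\label{lem:pair}
Let $R$ be a row cover, $C$ a column cover, and $\lambda\in\Lambda$. There is an admissible pair $(R',C')$ for $\lambda$ with $R'\subseteq R$ and $C'\subseteq C$, of size
\[
\min\bigl\{|R|,\ |R|+|C|-n+\rank H_\lambda(R^c,C^c)\bigr\}.
\]
\end{lemma}

\begin{pf}
Start from $S=R^c$. While $\rank H_\lambda(S,C^c)<n-|C|$, add to $S$ a row that increases this rank. Such a row exists because $C$ is a column cover. The rows of $H_\lambda(S,:)$ are independent at the start and remain so. At the end, $R'=S^c$ has the stated size.

Extend a column basis of $H_\lambda(S,C^c)$ to one of $H_\lambda(S,:)$. This uses at most $|S|-n+|C|$ columns of $C$. Let $C'$ consist of $n-|S|$ of the unused columns of $C$.
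\end{pf}

The next estimate is a form of the Erd\H{o}s--R\'enyi matching threshold \cite{ER}.

\begin{lemma}\label{lem:match}
Let $1\le h\le n$. Keep each edge of the complete bipartite graph on $h+h$ vertices independently, with probability at least $\min\{1,6\ln n/h\}$. The result lacks a perfect matching with probability at most $4/n$.
\end{lemma}

\begin{pf}
We may assume $6\ln n/h<1$. If there is no perfect matching, Hall's theorem gives sets on opposite sides with no edge between them, of sizes $a\le b$ with $a+b=h+1$. For given $a\ge1$, there are at most $2\binom ha\binom h{a-1}\le2n^{2a}$ choices. Since $b\ge h/2$, each spans no edge with probability at most $n^{-3a}$. The total is at most $2\sum_{a\ge1}n^{-a}\le4/n$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:bounds}]
Deleting a row or a column lowers the rank by at most one. By the PBH test, the rows and the columns of a feasible pattern therefore form covers, and $\kappa\le r_c$. For any covers $R$ and $C$, Lemma~\ref{lem:pair} and Corollary~\ref{cor:crit} show that $R\times(C\cup\{n+1\})$ is feasible. This proves (1).

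For (2), take any covers $R,C$ with $|C|\le n$, and put
\begin{equation}\label{eq:par}
\rho=|R|+|C|,\qquad k=\min\Bigl\{n,\ \max\bigl\{\rho,\lceil(n\rho^2/\ln n)^{1/3}\rceil\bigr\}\Bigr\},\qquad s=\rho\sqrt{\frac{k\ln n}{n}} .
\end{equation}
Choose $X\subseteq[n]$ of size $k$ containing $R\cup(C\cap[n])$. Then $|X\cup C|\le2k$. Let $\nu_\lambda$ be the nullity of $A(X^c,X^c)-\lambda I$, so that $\sum_\lambda\nu_\lambda\le n$. The matrix $H_\lambda(X^c,(X\cup C)^c)$ contains this square block and has rank at least $n-k-\nu_\lambda$.

Select each entry of $R\times C$ with probability $\min\{1,6\ln n/s\}$. Also select each entry of $X\times(X\cup C)$ with probability $\min\{1,12\ln n/k\}$. All selections are independent. Each $\lambda\in\Lambda$ falls into one of three cases.

{\bf Case I:} $d_\lambda\ge s$. Lemma~\ref{lem:pair} for $(R,C)$ gives an admissible pair. Its size is at least $d_\lambda\ge s$.

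{\bf Case II:} $d_\lambda<s$ and $\nu_\lambda\le k/2$. Lemma~\ref{lem:pair} for $(X,X\cup C)$ gives an admissible pair of size at least $k-\nu_\lambda\ge k/2$.

{\bf Case III:} $d_\lambda<s$ and $\nu_\lambda>k/2$. There are at most $2n/k$ such eigenvalues.

In Cases I and II, Lemma~\ref{lem:match} shows that the selected entries contain a perfect matching of the pair, except with probability at most $4/n$. If they do not, and always in Case III, add a matching of an admissible pair of size $d_\lambda$. The resulting pattern always satisfies condition (a) of Lemma~\ref{lem:crit}. Its expected size is at most
\[
\frac{\rho^2}4\cdot\frac{6\ln n}s+24k\ln n+\frac{2ns}k+\frac4n\sum_\lambda d_\lambda
\ \le\ 24k\ln n+4\rho\sqrt{\frac{n\ln n}k}+4 .
\]
Corollary~\ref{cor:crit} makes it feasible while at most doubling its size. By \eqref{eq:par}, $k\le\rho+1+(n\rho^2/\ln n)^{1/3}$, and either $k=n$ or $k\ge(n\rho^2/\ln n)^{1/3}$. So the feasible pattern has expected size
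\begin{equation}\label{eq:size}
O\bigl(\rho\log n+(n\rho^2\log^2n)^{1/3}\bigr).
\end{equation}
Minimum covers have $\rho\le2\kappa$, which proves (2).

Finally, the pattern used for (1) has size at most $\rho^2$. Use this bound when $\rho\le(n\ln^2n)^{1/4}$, and use \eqref{eq:size} otherwise. The smaller of the two patterns then has expected size
\begin{equation}\label{eq:both}
O(n^{1/4}\log^{1/2}n)\,\rho .
\end{equation}
This gives the last assertion.
\end{pf}

The column covers cannot be left out of Theorem~\ref{thm:bounds}.

\begin{example}
Let $n=2l+1$, and consider
\[
\dot x_0=u,\qquad\dot x_t=tx_t+x_0,\qquad\dot x'_t=tx'_t+u\qquad(t\in[l]).
\]
Here $\Lambda=[l]$, and the row of $x_0$ is a row cover. So $\kappa_r=1$. The columns of $x_t$ and $x'_t$ in $H_t$ are both zero, and a column cover must contain one of them. Hence $\kappa_c\ge l$. Adding $1/2$ to the diagonal entries of $x_1,\dots,x_l$ gives a controllable system. Therefore $r_c=\kappa_c=(n-1)/2$, whereas the lower bound of \cite{ZXZS} equals $1$.
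\end{example}

\section{Algorithm}\label{sec:alg}

The proof of Theorem~\ref{thm:bounds} is constructive once covers are available. To find small covers, define
\begin{align*}
\varphi_r(R)&=\sum_{\lambda\in\Lambda}\min\bigl\{d_\lambda,\ |R|+\rank H_\lambda(R^c,:)-\rank H_\lambda\bigr\},\\
\varphi_c(C)&=\sum_{\lambda\in\Lambda}\min\bigl\{d_\lambda,\ |C|+\rank H_\lambda(:,C^c)-\rank H_\lambda\bigr\}.
\end{align*}
A set is a cover exactly when the corresponding function reaches its maximum $\sum_\lambda d_\lambda$.

\begin{algorithm}[H]
\caption{Approximating the ZNDC}\label{alg}
\begin{algorithmic}[1]
\STATE Starting from $R=\emptyset$, add a row with the largest increase in $\varphi_r$ until $R$ is a row cover. Build $C$ from $\varphi_c$ in the same way.
\STATE Set $P_1=R\times(C\cup\{n+1\})$.
\STATE Build the random pattern $P_2$ from $R$ and $C$ as in the proof of Theorem~\ref{thm:bounds}(2), including the added matchings.
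\STATE Add $(i,n+1)$ to $P_2$ for every row $i$ used by $P_2$.
\STATE Return the smaller of $P_1$ and $P_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a rational uncontrollable pair with $n\ge2$, Algorithm~\ref{alg} runs in polynomial time and always returns a feasible pattern. The expected size of the pattern is $O(n^{1/4}\log^{3/2}n)\,r_c$. It is $O(\log^2n)\,r_c$ if $r_c\ge\sqrt n$. Moreover, Step~1 alone deterministically estimates the value $r_c$ within a factor $O(n^{1/4}\log^{3/2}n)$.
\end{theorem}

\begin{pf}
In each summand of $\varphi_r$ and $\varphi_c$, the second argument of the minimum is the rank function of a matroid. It is the dual of the row matroid or the column matroid of $H_\lambda$. Both functions are therefore integer-valued, nondecreasing, and submodular. They vanish on the empty set and are bounded by $n$. For such functions, Wolsey's theorem \cite{Wolsey} states that the greedy method reaches the maximum with at most $1+\ln n$ times the least possible number of elements. Hence
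\[
\rho=|R|+|C|\le2(1+\ln n)\,r_c .
\]
Each greedy step gains at least one, so $|C|\le n$. Feasibility was shown in the proof of Theorem~\ref{thm:bounds}. The two size bounds follow from \eqref{eq:both} and \eqref{eq:size}. The last assertion follows from $\rho/(2+2\ln n)\le r_c=O(n^{1/4}\log^{1/2}n)\,\rho$.

The algorithm needs polynomially many bipartite matchings and ranks of submatrices of the $H_\lambda$. To compute these ranks exactly, factor the characteristic polynomial of $A$ over $\mathbb Q$ in polynomial time \cite{LLL}. All roots of an irreducible factor $f$ give the same ranks. To obtain such a rank, replace $\lambda$ by the companion matrix of $f$ and each constant by the corresponding scalar matrix. Then divide the rank of this rational matrix by $\deg f$. The parameters in \eqref{eq:par} need only be computed within constant factors, and the sampling probabilities may be rounded up to powers of two. This affects only the constants in the bounds.
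\end{pf}

Numerical values for the returned pattern are easy to obtain. Some maximal minor of the controllability matrix of $(A(\theta),B(\theta))$ is a nonzero polynomial of degree at most $n^2$. By the Schwartz--Zippel lemma \cite{Schwartz}, independent uniform values in $[2n^2]$ give a controllable pair with probability at least $1/2$. The outcome can be checked exactly, and the draw repeated if necessary.

\section{Conclusions}\label{sec:concl}

We have strengthened the NP-hardness of the ZNDC to hardness of approximation within $n^{1/110-\varepsilon}$, already for single-input systems. When every entry may be perturbed, two covering numbers determine the ZNDC within $O(n^{1/4}\log^{1/2}n)$, and they lead to a randomized $O(n^{1/4}\log^{3/2}n)$-approximation for rational data. Thus, unless ${\rm P}={\rm NP}$, the best factor within which the ZNDC can be estimated in polynomial time is $n^{\Theta(1)}$, in contrast to $\Theta(\log n)$ for the MCP. We have not optimized the exponent $1/110$. The correct exponent remains open, as does the approximability for symmetric or sparse state matrices.

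\end{document}
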